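# A Strict Nash Equilibrium that Attracts All Interior Mean Trajectories Need Not Be Learned through Reinforcement

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper examines how far deterministic dynamics can predict the reinforcement learning model of Erev and Roth (1998). We construct a finite game, with strictly positive payoffs and two actions per player, in which every interior solution of the replicator dynamics converges exponentially fast to one strict Nash equilibrium. So does every interior solution of the exact mean dynamics of the learning model.

Yet from every vector of positive initial propensities, the learning process has a positive probability of cycling forever away from that equilibrium. For suitable initial propensities this probability is arbitrarily close to one. On these paths every action is played infinitely often, and no solution of the mean dynamics is asymptotic to the process. The game has many players and is not generic.

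JEL: **C72, C73, D83.**

## 1 Introduction

Reinforcement learning in games is usually analyzed through its expected motion. As players gain experience their adjustments become smaller, and the random element in their behaviour fades. Ianni (2007, 2014) pushes this reasoning to an infinite horizon. She argues that where the replicator dynamics converge exponentially fast, as they do near a strict Nash equilibrium, experienced learners follow them forever and reach the equilibrium with probability close to one.

How much more can be true? If a game has two strict equilibria, a run of bad luck can carry the players from one to the other, so "close to one" cannot always be replaced by "one". But suppose that there is nowhere else to go, because every interior deterministic trajectory converges exponentially fast to the same strict equilibrium. Erev–Roth learners always remain in the interior and never stop trying any action. It is then natural to expect them to learn the equilibrium almost surely.

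Theorem 1 shows that they need not. This remains so when the replicator dynamics are replaced by the exact mean dynamics, which account for each player's endogenous speed of learning. The failure is therefore caused by sampling noise itself, although after $n$ rounds that noise is only of order $n^{-1/2}$. In our game it sustains a pattern of play that no deterministic trajectory can sustain, even on the boundary (Remark 1).

Section 2 sets out the model and Section 3 reviews related results. Section 4 states the theorem, describes the game and outlines the argument. Section 5 concludes. The proofs are in the Appendix.

## 2 The model

There are finitely many players. Player $j$ chooses $a^j\in\{+1,-1\}$ and receives $\pi^j(a)>0$. After $n$ rounds she has propensities $b^j_\pm(n)>0$, with sum $\gamma^j(n)$. In the next round the players choose independently, player $j$ choosing $k$ with probability $b^j_k(n)/\gamma^j(n)$. If the profile $a$ is played, then

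$$b^j_k(n+1)=b^j_k(n)+\pi^j(a)\,\mathbf 1\{a^j=k\}.\tag{1}$$

This is system (3) of Ianni (2007), with no renormalization of the urns. We write $x(n)$ for the mixed profile and put

$$u^j=\frac{b^j_+-b^j_-}{\gamma^j},\qquad \xi^j=\operatorname{artanh}u^j,\qquad \mu^j=\frac{\gamma^j}{n}.$$

Thus $u^j$ is the mean action, $2\xi^j$ is the log-odds, and $\mu^j$ is essentially the average payoff to date.

Let $\pi^j(x)$ be the expected payoff, and let $g^j(x)$ be half the expected payoff advantage of $+1$ over $-1$. We consider three deterministic systems, all of the form

$$\dot\xi^j=\frac{g^j(x)}{\mu^j},\qquad\text{that is,}\qquad \dot u^j=\frac{\operatorname{Cov}_x(\pi^j,a^j)}{\mu^j}.\tag{2}$$

The second form also applies on the boundary. Taking $\mu^j\equiv1$ gives the *replicator dynamics*. Taking $\mu^j=\pi^j(x)$ gives Maynard Smith's *adjusted replicator dynamics*. Letting $\mu^j>0$ be a state variable with

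$$\dot\mu^j=\pi^j(x)-\mu^j\tag{3}$$

gives the *mean dynamics*, the expected motion of (1) on the time scale $t=\log n$ (Hopkins (2002), Beggs (2005)). Indeed, if $X=(u^j,\mu^j)_j$ and $F$ is the vector field of (2)–(3), then $X(n+1)-X(n)$ is $O(1/n)$ and has conditional mean $F(X(n))/n+O(n^{-2})$.

A solution is *interior* if every action initially has positive probability. For the mean dynamics the initial values $\mu^j>0$ are arbitrary.

## 3 An overview

Much is known in favour of the deterministic prediction. Laslier et al. (2001) show that a strict equilibrium is reached with positive probability. Beggs (2005) shows that iteratively dominated actions are eliminated. He also proves convergence in two-player constant-sum games with a unique equilibrium, if that equilibrium is pure or the game is $2\times2$. Hopkins and Posch (2005) exclude convergence to rest points that are linearly unstable under the adjusted dynamics, including those on the boundary. Bounds on the probability of failure from within a basin of attraction are given by Borkar (2002) for general stochastic approximations, and by Hirota (2026) for exponential weights with small steps. Our result is compatible with such bounds.

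For other reinforcement rules, global attraction is known to be insufficient. Examples are the Cross model (Börgers and Sarin (1997)), Arthur's normalized model (Posch (1997), Hopkins and Posch (2005)) and the two-armed bandit algorithm (Lamberton et al. (2004)). There the step sizes are large enough that an action may be abandoned for good, and the process sticks at an unstable vertex. This cannot happen in (1), where each action has probability at least $c/n$ in round $n$. We know of no earlier example for model (1) with positive payoffs in which all interior mean trajectories converge to an equilibrium and the process does not.

The shadowing theorems of Benaïm and Hirsch (1996) and Benaïm (1999) produce a *limit trajectory*, that is, a deterministic solution asymptotic to the process. Ianni (2007, note 7) interprets her result in these terms. The theorems require, roughly, either hyperbolicity or noise that decays faster than the flow contracts. Our construction alternates expansion with contraction that is faster than the decay of the noise.

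Several ingredients are borrowed. The critical exponent $1/2$ is that of Friedman's urn (Freedman (1965)). That noise erases the memory of a long contraction is familiar from delayed bifurcations (Berglund and Gentz (2002)). Our clock is a variant of the game of Jordan (1993), with the geometric slowing studied by Gaunersdorfer and Hofbauer (1995). We also use the stability of Matching Pennies under the mean dynamics, due to Beggs (2005).

## 4 The main result

**Theorem 1** *There is a finite game, with strictly positive payoffs and two actions per player, that has a strict Nash equilibrium $x^*$ with the following properties.*

*(i) Every interior solution of the replicator dynamics, of the adjusted replicator dynamics and of the mean dynamics satisfies $|x(t)-x^*|\le Ce^{-ct}$ for $t\ge0$. The constants $C,c>0$ may depend on the solution.*

*(ii) For every vector of positive initial propensities, there is an event of positive probability on which the learning process $x(n)$ has no limit, and two players' probabilities of their equilibrium actions tend to zero.*

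*(iii) For suitable positive initial propensities, the probability of this event is arbitrarily close to one.*

The event that we construct has further properties.

**Remark 1** *On this event no solution $x^D$ of the mean dynamics, interior or not, satisfies $x(n)-x^D(\log n)\to0$.*

**Remark 2** *The equilibrium $x^*$ gives every player her highest payoff in the game. Some players get $M+1$ there, where $M$ is a parameter of the game that can be taken arbitrarily large. On the event in (ii) their average payoffs are eventually below $5$.*

### The game

Let $\lambda\in(0,1/50]$ be the absolute constant chosen in Lemma 5, and let $K\ge13/\lambda^2$ be an even integer. Put

$$p=2^{-K}\binom K{K/2},\quad \bar V=\frac6p,\quad L=20000K,\quad \omega=\frac1{200L},$$

$$\Lambda=\Big(\frac5\omega\Big)^3,\quad \varepsilon=\frac1{28\Lambda^3},\quad \eta=\frac{\varepsilon}{4\bar V},$$

and take any $M\ge80\bar V$. Note that $1/(K+1)\le p\le1/2$. There are $4K+5$ players:

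- $K$ *members*, with actions $s_1,\dots,s_K$;
- two *inspectors*, whose actions $o_1,o_2$ we code as $1$ and $0$ instead of $+1$ and $-1$;
- three *regulators* for each member $i$, with actions $r_i,r_i',w_i$;
- three *hands* of a clock, with actions $h_1,h_2,h_3$ and the convention $h_{j+3}=-h_j$.

Let $\bar s$ be the average of the $s_i$. Call $s$ *balanced* if $\bar s=0$, let $I$ be the indicator of this event, and fix a balanced $s^*$. The members and inspectors form a *team* with a common payoff $U$. The *alarm* sounds if $o_1=o_2=1$.

If the alarm sounds, then $U=M+\mathbf 1\{s=s^*\}$, and every other player gets $2$ for playing $+1$ and $1$ for playing $-1$.

If it does not sound, define the *bonus*

$$V=\begin{cases}\dfrac{3I}{p}\Big(1+\dfrac1{2K}\displaystyle\sum_i s_i(r_i-r_i')\Big)&\text{if }h_1=+1,\\[2mm]-I/2&\text{if }h_1=-1,\end{cases}\tag{4}$$

so that $-1/2\le V\le\bar V$. The payoffs are then

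$$\begin{aligned}
\text{team:}\quad&U=1+V+\eta\,o_1(\varepsilon-V)+\eta\,o_2(\varepsilon+I-p),\\
r_i\text{ and }r_i':\quad&1+\lambda r_ir_i'+\tfrac1{10}w_i(r_i+r_i')-\tfrac1{10}(r_i-r_i')(s_i-\bar s),\\
w_i:\quad&1-\tfrac1{10}w_i(r_i+r_i'),\\
h_j:\quad&1+h_j\big[(\tfrac14+\omega)h_{j-1}+\tfrac14h_{j+1}\big].
\end{aligned}\tag{5}$$

All payoffs are at least $1/3$. Without the alarm, the team gets at most $2\bar V$ and everyone else gets less than $2$. Let $x^*$ be the profile in which the alarm sounds, $s=s^*$, and all other players choose $+1$. It is a strict equilibrium and maximizes every payoff.

### Outline of the proof

Let $\bar u$ be the average of the members' mean actions. Let $J_1$ be the integral, in time $t$, of the expected bonus divided by the team's average payoff. The bonus is paid only on balanced profiles, so it never changes the sum of the members' differences $b_+-b_-$. Along deterministic solutions, therefore, $|\bar u|$ is at most of order $e^{-J_1}$, up to corrections due to the inspectors (Lemma 2).

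The first inspector moves towards the alarm unless $J_1$ grows linearly. The second moves towards it if $\bar u\to0$. No deterministic solution can keep both of them quiet, and this gives part (i).

The learning process can keep both quiet. The clock produces ever longer phases in which balance is alternately rewarded and penalized (Lemma 4). During a rewarding phase that ends at time $T$, the integral $J_1$ gains at least $2T/3$. But noise prevents $|\bar u|$ from staying below $n^{-1/2}=e^{-T/2}$ (Lemma 3). In the next phase the members therefore move far from balance at a cost to $J_1$ of at most about $T/2$. Every cycle leaves a surplus, and both inspectors are satisfied (Lemma 6).

The regulators stop the members from settling on a pure balanced profile, at which the noise would disappear (Lemmas 5 and 7).

## 5 Conclusions

Convergence of the deterministic dynamics to a strict Nash equilibrium does not imply that reinforcement learners reach it almost surely. This is so even if convergence is exponential, holds from every interior state, and is established for the exact mean dynamics. A theorem with probability one needs further assumptions on the game or on the flow.

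The example has limits. We have not computed the number of players, and the construction relies on exact ties among payoffs. From an arbitrary initial state we show only that failure has positive probability, which may be extremely small. We do not know whether the phenomenon occurs with two players, or on an open set of games.

## Appendix

Expressions such as $EV$ denote expectations for one round under the current mixed profile. Put

$$u_i=Es_i,\quad \bar u=E\bar s,\quad P=EI,\quad x_j=Eo_j,\quad \ell_j=\log\frac{x_j}{1-x_j}.$$

Let $\gamma$ and $\mu$ be those of the first member. The totals $\gamma^j$ of the team's players differ by constants. Hence, summing over members,

$$D:=\sum_i\gamma^iu_i=K\gamma\bar u+O(1).$$

Write $U=\beta+W$, where

$$\begin{aligned}\beta&=(1-o_1o_2)\big[1+\eta\varepsilon o_1+\eta(\varepsilon-p)o_2\big]+Mo_1o_2,\\ W&=(1-o_1o_2)\big[(1-\eta o_1)V+\eta o_2I\big]+o_1o_2\mathbf 1\{s=s^*\}.\end{aligned}\tag{6}$$

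Here $\beta\in[0.9,M]$ depends only on the inspectors, and $W\bar s=0$. Therefore

$$U\bar s=\beta\bar s,\qquad \operatorname{Cov}(U,\bar s)=-\bar u\,EW.\tag{7}$$

The expected advantage of action $1$ to inspector $j$ is

$$\Gamma_j=H_j+x_{3-j}R_j,\qquad H_1=\eta(\varepsilon-EV),\quad H_2=\eta(\varepsilon+P-p),\tag{8}$$

where $|H_j|\le\varepsilon/4$ and $M/2\le R_j\le2M$.

**Lemma 2** *Along every solution of any of the three deterministic systems, interior or not, there is a constant $C$ such that*

$$|\bar u(t)|\le C\exp\Big(-\int_0^t EW/\mu\Big).$$

**Proof.** Let $d\tau=dt/\mu$. In the two replicator systems the team has a common $\mu$, and (7) gives $d\bar u/d\tau=-\bar u\,EW$.

In the mean dynamics put $\gamma^j=e^t\mu^j$. By (3), these again differ by constants within the team. Also $d(\gamma^iu_i)/dt=e^tE[Us_i]$. So by (7),

$$\frac{dD}{d\tau}=E\beta\cdot K\gamma\bar u=E\beta\cdot(D+O(1)),\qquad \frac{d\log\gamma}{d\tau}=E\beta+EW.$$

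Gronwall's inequality gives $|D|+1\le C\exp(\int E\beta\,d\tau)$. Dividing by $\gamma$ proves the claim. ∎

**A preparatory history.** Fix any positive initial propensities, and consider the following history of $m$ blocks of $2^{4K}$ rounds.

- In each block the members and regulators run once through all their joint profiles. The other five players hold their actions fixed.
- Hands 2 and 3 play $+1$ in the first $\lfloor\sqrt m\rfloor$ blocks only. In each block, hand 1 plays an action whose propensity was smallest at the start of the block.
- Inspector 1 plays $1$ in the first $\lfloor\sqrt m\rfloor$ blocks only. Inspector 2 plays $1$ in the next $\lfloor\sqrt m\rfloor$ blocks only.

This history has positive probability, and the alarm never sounds in it. Put $n_0=2^{4K}m$ and $t_0=\log n_0$.

Lemmas 3–7 are conditional on this history, with $m$ large. The constants $c$, $C$ and those in $O(\cdot)$ depend only on the game and the initial propensities. A term $o(1)$ tends to zero as $m\to\infty$, uniformly over later times.

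The payoffs (5) are unchanged if all members and regulators reverse their actions. Each block therefore adds equal amounts to the two propensities of each of these players. At round $n_0$ we obtain:

- every propensity is at least $c\sqrt{n_0}$;
- the members, the regulators and hand 1 have mean actions $O(1/n_0)$;
- the regulators have $\mu^j=1+O(1/n_0)$, and the team has $3/4-o(1)\le\mu\le4+o(1)$;
- hands 2 and 3 have $\xi^j=-t_0/4+O(1)$, and $\ell_1,\ell_2=-t_0/2+O(1)$.

**Lemma 3** *With probability $1-o(1)$ all of the following hold.*

*(a) There is an interior Lipschitz curve $\tilde X(t)=X(\lfloor e^t\rfloor)+O(te^{-t/2})$, $t\ge t_0$, whose derivative is almost everywhere $F(\tilde X)+O(te^{-t/2})$.*

*(b) For every player, $\xi^j(\lfloor e^t\rfloor)=\hat\xi^j(t)+o(1)$. Here $\hat\xi^j(t)=\xi^j(n_0)+\int_{t_0}^tg^j/\mu^j$, with the integral taken along $\tilde X$.*

*(c) For every integer $k\ge t_0$ there is a round $n$ with $k\le\log n\le k+\sqrt k$ in which at least one of the following inequalities fails:*

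$$\mu\le6/5,\qquad \max_i|u_i|\le1/2,\qquad |D|\le\sqrt n\,\log^2n.\tag{9}$$

**Proof.** (a) Let

$$Q(n)=\sum_{l\ge n}\big[X(l+1)-X(l)-F(X(l))\log(1+1/l)\big].$$

Each summand is a martingale difference of size $O(1/l)$ plus a term $O(l^{-2})$, so the series converges almost surely. Azuma's inequality gives $\Pr[|Q(n)|>n^{-1/2}\log n]\le Ce^{-c\log^2n}$, which is summable.

The increments of $X+Q$ are exactly $F(X(n))\log(1+1/n)$. Interpolate $X+Q$ linearly in $t=\log n$, and multiply its $u$-coordinates by $1-Cte^{-t/2}$ to keep them in $(-1,1)$. The $\mu^j$ stay in a compact subset of $(0,\infty)$, where $F$ is Lipschitz, so this curve has the required properties.

(b) Fix a player and an action. Let $b(n)$ be the propensity of the action and $\pi(n)$ its expected payoff. Put

$$Z_n=\prod_{l=n_0}^{n-1}\big(1+\pi(l)/\gamma^j(l)\big)\ge c(n/n_0)^c.$$

Then $Y_n=b(n)/Z_n$ is a martingale whose increments have conditional variance at most $CY_n/(nZ_n)$. Its total variance is thus at most $Cb(n_0)$. By Doob's inequality, $\sup_n|Y_n/b(n_0)-1|\le n_0^{-1/8}$ outside an event of probability $O(n_0^{-1/4})$. Now take logarithms, subtract the results for the two actions, and use (a) to replace the sums by integrals.

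(c) By (7), the increment of $D$ is $\beta\sum_is_i$. Put $Y=D/\sqrt n$ and suppose that (9) holds. The increment of $Y$ is then $O(n^{-1/2})$. Up to errors $O(n^{-3/2}\log^2n)$, its first two conditional moments are $\theta Y/n$ and $\sigma^2/n$, where

$$\theta=E\beta/\mu-\tfrac12\ge\tfrac14,\qquad 1\le\sigma^2=E\big(\beta\textstyle\sum_is_i\big)^2\le M^2K^2.$$

For $f(Y)=(16M^2K^2+Y^2)^{-1}$ we have

$$\theta Yf'+\tfrac12\sigma^2f''=-f^2\big(2\theta Y^2+\sigma^2-4\sigma^2Y^2f\big)\le-f^2(Y^2/4+1)\le-cf.$$

Under (9) we have $f\ge c/\log^4n$, so the error terms in Taylor's formula are negligible. In each such round, therefore, $f(Y)$ shrinks in conditional mean by a factor $1-c/n$. By Markov's inequality, the probability that (9) holds throughout the $k$-th window is at most $Ck^4e^{-c\sqrt k}$. This is summable in $k$. ∎

The rest of the argument is pathwise, on the event of Lemma 3. Functions of $t$ are evaluated along $\tilde X$. Define $G=1/(10\lambda)\ge5$ and

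$$d_i=u_i-\bar u,\qquad y_i=\tfrac12E(r_i-r_i'),\qquad z_i=\tfrac12(\operatorname{artanh}Er_i-\operatorname{artanh}Er_i'),$$

$$\zeta=d+z/G,\qquad \delta=\max\{|d|,2|\zeta|\},$$

with Euclidean norms. Then $|y|\le|z|\le\frac32G\delta$.

Let $\alpha=\eta\varepsilon/(4\Lambda^2)$, and let $t^*\le\infty$ be the first time at which one of the inequalities

$$x_1+x_2<e^{-\eta\varepsilon t},\qquad \delta<e^{-\alpha t}\tag{10}$$

fails. Both left sides are $O(t_0e^{-t_0/2})$ at $t_0$, so $t^*>t_0$. Lemmas 4–7 concern the interval $[t_0,t^*)$.

**Lemma 4** *The interval $[t_0,t^*)$ splits into consecutive phases $A_k=[S_k,T_k)$ and $B_k=[T_k,S_{k+1})$, with $S_0=t_0$. The ratio of the endpoints of a phase is at most $\Lambda$. It is at least $L$ if the phase is complete, that is, not cut short by $t^*$.*

*Let $q=\Pr[h_1=+1]$. At distance $\Delta$ from the endpoints of the phase, $1-q$ on $A_k$ and $q$ on $B_k$ are $O(e^{-c\Delta}+te^{-t/2})$.*

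**Proof.** Write $v_j=Eh_j=\tanh\hat\xi_j+o(1)$, with $\hat\xi_{j+3}=-\hat\xi_j$. The hands have $\mu^j\in[1/3,3]$ and, by (10),

$$g_j=(\tfrac14+\omega)v_{j-1}+\tfrac14v_{j+1}+o(1).$$

Suppose that at a time $\theta_j$

$$\hat\xi_j=o(1),\qquad \hat\xi_{j+1}\le-\theta_j/30,\qquad \hat\xi_{j-1}\ge t_0/1000.\tag{11}$$

This holds for $j=1$ and $\theta_1=t_0$. Let $\theta_{j+1}$ be the next zero of $\hat\xi_{j+1}$.

Before $\theta_{j+1}$, and as long as $\hat\xi_{j-1}\ge t_0/2000$, we have $v_{j-1}=1-o(1)$. Hence $\hat\xi_j$ rises at speed at least $\omega/4$. After a time $O(1)$ we have $v_j\ge1-\omega$, and from then on

$$g_{j+1}=(\tfrac14+\omega)v_j-\tfrac14v_{j-1}+o(1)\in[\omega/2,2\omega],$$

$$g_{j-1}=-(\tfrac14+\omega)v_{j+1}+\tfrac14v_j+o(1)\ge1/5.$$

So $\hat\xi_{j-1}$ loses at most $O(1)$ and then rises at speed at least $1/15$. In particular it stays above $t_0/2000$. Meanwhile $\hat\xi_{j+1}$ rises at a speed in $[\omega/6,6\omega]$.

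Propensities lie between $1$ and $Cn$, so $|\hat\xi_{j+1}(\theta_j)|\le\theta_j/2+O(1)$. It follows that

$$(L+1)\theta_j\le\theta_{j+1}\le5\theta_j/\omega.$$

At $\theta_{j+1}$ we have $\hat\xi_j\ge\theta_j/800-o(1)$ and $\hat\xi_{j+2}=-\hat\xi_{j-1}\le-\theta_{j+1}/30$. Thus (11) holds for $j+1$.

Set $S_k=\theta_{6k+1}$ and $T_k=\theta_{6k+4}$, truncating at $t^*$. On $[\theta_j,\theta_{j+3}]$ we have $\hat\xi_j\ge-o(1)$. Except during a time $O(1)$, it rises at speed at least $\omega/6$ until $\theta_{j+2}$, and falls at speed at least $\omega/6$ afterwards. Hence $\hat\xi_j\ge\omega\Delta/6-O(1)$, also in a truncated phase. This gives the bound on $q$. ∎

**Lemma 5** *The absolute constant $\lambda\le1/50$ can be chosen so that the following holds. The value $\mu_i$ of $\mu^j$ for regulator $r_i$ lies in $[0.9,1.1]$. Moreover, $y_i=\vartheta_iz_i$ with $\vartheta_i\in[0.98,1]$, and*

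$$\dot z_i=-\frac{\lambda}{\mu_i}(y_i+Gd_i)+O(e^{-\eta\varepsilon t}).\tag{12}$$

**Proof.** The payoffs of $r_i$ and $r_i'$ differ only when the alarm sounds. By (3) and (10), their values of $\mu^j$ differ by $O(e^{-\eta\varepsilon t})$. Subtracting their equations (2) gives (12), provided their mean actions stay bounded away from $\pm1$.

Let $r=E(r_i+r_i')/2$ and $w=Ew_i$, and let $\nu$ be the value of $\mu^j$ for $w_i$. While $(r,w,\mu_i,\nu)$ is within $1/10$ of $(0,0,1,1)$ in each coordinate, it satisfies

$$\dot r=\frac{(1-r^2)w}{10\mu_i},\quad \dot w=-\frac{(1-w^2)r}{5\nu},\quad \dot\mu_i=1+\frac{rw}5-\mu_i,\quad \dot\nu=1-\frac{rw}5-\nu,\tag{13}$$

with an error of at most $2\lambda+o(1)$ in each equation.

Along exact solutions of (13), the function

$$-\log(1-r^2)-\tfrac12\log(1-w^2)+(\mu_i-1-\log\mu_i)+(\nu-1-\log\nu)$$

has derivative $-(\mu_i-1)^2/\mu_i-(\nu-1)^2/\nu$. A solution on which this vanishes identically has $rw\equiv0$, and hence $r\equiv w\equiv0$. By LaSalle's principle, $(0,0,1,1)$ is asymptotically stable.

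We now use total stability (Khalil (1996), Chapter 5). For each neighbourhood of an asymptotically stable rest point of a smooth system there is $\lambda_0>0$ with the following property. A curve that starts within $\lambda_0$ of the rest point, and solves the system with error at most $\lambda_0$ while in the neighbourhood, never leaves it.

System (13) contains no parameters, so $\lambda_0$ is absolute. Take $\lambda=\min\{1/50,\lambda_0/3\}$. Then $|\mu_i-1|\le1/10$, and $|Er_i|,|Er_i'|\le1/10+o(1)$. The mean value theorem gives the bounds on $\vartheta_i$. ∎

We next write down the members' equations. Put

$$\varphi=(1-\bar u^2)^{K/2},\qquad \psi=(1-\bar u^2)^{K/2-1},\qquad \kappa=3q-\tfrac p2(1-q).$$

Since $\sum_id_i=0$, a balanced $s$ has probability $2^{-K}(\varphi+\psi\,d\cdot s)+O(\delta^2)$. Given a balanced $s$, the mean of $V$ is $(\kappa+3q\,s\cdot y/K)/p$. Under the uniform distribution on balanced profiles, $s$ has mean zero and covariance $\frac K{K-1}\Pi$, where $\Pi$ is the orthogonal projection onto vectors with zero sum. Hence, up to errors $O(\delta^2)$,

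$$P=p\varphi,\qquad EV=\kappa\varphi,\qquad E[Vs]=\frac{K\kappa\psi\,d+3q\varphi\,\Pi y}{K-1}.\tag{14}$$

Let $\rho=EW/\mu$. By (2), (6), (7) and (10),

$$\dot{\bar u}=-\rho\bar u+O(te^{-t/2}),\qquad \rho=\kappa\varphi/\mu+O(e^{-\alpha t}),\tag{15}$$

$$\dot d=\frac{\kappa\psi\,(1+(K-1)\bar u^2)\,d+3q\varphi\,\Pi y}{(K-1)\mu}+O(\delta^2+e^{-\eta\varepsilon t}).\tag{16}$$

Also $\dot\mu=1+\kappa\varphi-\mu+o(1)$ with $-1/4\le\kappa\le3$. So $1/2\le\mu\le4.1$ throughout.

**Lemma 6** *(a) We have $\psi\ge1/(Kt)$.*

*(b) Each complete phase $A_k$ contains a "quiet" interval $[T_k/50,\,T_k-O(1)]$ on which $q\ge0.99$ and $\bar u^2\le1/(100K)$.*

*(c) The integrals $J_1(t)=\int_{t_0}^tEV/\mu$ and $J_2(t)=\int_{t_0}^t(p-P)/\mu$ are both at least $4\varepsilon t-t_0$.*

**Proof.** (a) As long as $1/\psi\le Kt$ we have $\varphi\ge\psi^2\ge(Kt)^{-2}$. Then (15) gives

$$\frac d{dt}\frac1\psi=-\frac{(K-2)\kappa\bar u^2}\mu+o(1).\tag{17}$$

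The right side is less than $K$, so the bound persists.

(b) By Lemma 4, $q\ge0.99$ and $\kappa\ge2.96$ on $A_k$, apart from stretches of length $O(1)$ at its ends. Outside these stretches, (17) is at most $-1/300$ whenever $\bar u^2\ge1/(100K)$. By (a), $\bar u^2$ is at most this threshold by time $400KS_k\le T_k/50$. It cannot exceed the threshold again before the final stretch.

(c) Note that $J_1=\int\rho+o(1)$. On $A_k$ we have $\rho\ge0$ outside the end stretches. On the quiet interval $\varphi\ge0.995$, so $\rho\ge0.7$. Hence $\int\rho\ge-O(1)$ over any initial part of $A_k$, and for a complete phase

$$\int_{A_k}\rho\ge\tfrac23T_k.\tag{18}$$

Now consider $B_k$. Remove stretches of length $O(1)$ from its ends, so that on the remaining interval $q\le p/100$ and $\mu\le1.1$. By (a), the error in the formula for $\rho$ is negligible relative to $\varphi$. So on this interval

$$\rho\le-0.4\,p\varphi/\mu<0.$$

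Suppose that the interval is longer than $2\sqrt{T_k}$. By Lemma 3(c), it contains a time $t^\circ=\log n=T_k+O(\sqrt{T_k})$ at which (9) fails. The first inequality of (9) holds at that time. The third implies the second, because $d=o(1)$. So the third fails, and

$$|\bar u(t^\circ)|\ge c\,(t^\circ)^2e^{-t^\circ/2}.$$

Since $\rho<0$, variation of constants in (15) gives, for later $t$ in the interval,

$$\bar u(t)\exp\Big(\int_{t^\circ}^t\rho\Big)=\bar u(t^\circ)+O(t^\circ e^{-t^\circ/2}).$$

The right side has modulus at least $e^{-t^\circ/2}$, while $|\bar u(t)|\le1$. Therefore $\int_{t^\circ}^t|\rho|\le t^\circ/2$. We conclude that

$$\int_{B_k}|\rho|\le\tfrac12T_k+O(\sqrt{T_k}),\qquad \int_{B_k}p\varphi/\mu\le2T_k.\tag{19}$$

Both bounds are trivial if the interval is not longer than $2\sqrt{T_k}$.

By (18), (19) and induction on $k$, we have $J_1\ge T_k/7$ on $[T_k,T_{k+1})$.

Next, $\dot J_2=p(1-\varphi)/\mu+O(e^{-\alpha t})$, so $J_2$ is nondecreasing up to a total error $o(1)$. By (19), over a complete $B_k$ it gains at least $p(L-1)T_k/4.1-2T_k-o(1)\ge2T_k$. Hence $J_2\ge T_k$ on $[S_{k+1},S_{k+2})$.

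On both of these intervals $t\le\Lambda^3T_k$. So for $t\ge S_1$ both integrals are at least $t/(7\Lambda^3)=4\varepsilon t$. At earlier times $t\le\Lambda^2t_0$, and both are at least $-O(1)\ge4\varepsilon t-t_0$. ∎

**Lemma 7** *We have $\delta(t)\le\frac12e^{-\alpha t}$.*

**Proof.** In the first three displays we omit errors $O(\delta^2+e^{-\eta\varepsilon t})$. Since $\psi\bar u^2\le2/K$, equation (16) and the choice of $K$ give

$$|\dot d|\le\frac{18|d|+6|y|}{K-1}\le\frac{18+9G}{K-1}\,\delta\le\frac{\lambda\delta}{10}.$$

By Lemma 5, $y_i=G\vartheta_i(\zeta_i-d_i)$ and $\dot\zeta_i=\dot d_i-(\lambda/\mu_i)(\vartheta_i\zeta_i+(1-\vartheta_i)d_i)$. So when $\delta=2|\zeta|$,

$$\frac d{dt}\,2|\zeta|\le\lambda\delta\Big(0.2-\frac{0.98}{1.1}+\frac{0.04}{0.9}\Big)\le-\frac\lambda2\delta.$$

When $\delta=|d|$, we have $d\cdot\Pi y=d\cdot y\le G(0.5-0.98)\delta^2\le-2\delta^2$. Using $\kappa\le3q$ in (16), we get

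$$\frac d{dt}|d|\le\chi\delta,\qquad \chi=\frac{3q\psi\,((K+1)\bar u^2-1)}{(K-1)\mu}.$$

Combining the two cases with (10), almost everywhere

$$\dot\delta\le\big[\max\{\chi,-\lambda/2\}+O(e^{-\alpha t})\big]\delta+O(e^{-\eta\varepsilon t}).\tag{20}$$

The positive part of $\chi$ is at most $Cq\psi\bar u^2/\mu$. By Lemma 4, its integral over $B_k$ is $O(1)$. On $A_k$, the functions $3q$ and $\kappa$ differ by a function with integral $O(1)$. Moreover (15) gives

$$\frac d{dt}\log(1-\bar u^2)=\frac{2\kappa\psi\bar u^2}{\mu}+O(te^{-\alpha t}),$$

and $|\log(1-\bar u^2)|=O(\log t)$ by Lemma 6(a). So each phase up to time $t$ contributes $O(\log t)$. There are $O(\log t)$ such phases, whence $\int_{t_0}^t\chi^+=O(\log^2t)$.

On quiet intervals, $\max\{\chi,-\lambda/2\}\le-1/(2K)\le-\eta\varepsilon$. For $t_0\le t'\le t$, the amount of quiet time in $[t',t]$ is at least $t/(3\Lambda^2)-t'$. Indeed, the last complete $A_k$ before $t$ has $T_k\ge t/\Lambda^2$, and if there is no such phase the bound is negative.

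Gronwall's inequality applied to (20) now gives

$$\delta(t)\le e^{O(\log^2t)}(1+t)\,e^{-\eta\varepsilon t/(3\Lambda^2)}.$$

For large $t_0$ this is at most $\frac12e^{-\alpha t}$. ∎

### Proof of Theorem 1

*Part (i).* Take an interior solution of one of the three systems. All $\mu^j$ are bounded and bounded away from zero, so $\tau=\int_0^t1/\mu$ is of order $t$. In time $\tau$,

$$\frac{d\ell_j}{d\tau}=(1+O(e^{-t}))\Gamma_j,\qquad\text{and so}\qquad \ell_j=\int\Gamma_j\,d\tau+O(1).$$

We claim that at some time $\ell_1\ge0$ and $\ell_2\ge0$ together. Suppose not.

By (8), for large $\tau$ we have $d\ell_j/d\tau\ge-\varepsilon/2$ and $\ell_j\ge-\varepsilon\tau$. If $\ell_j(\tau)\ge\eta\varepsilon\tau/4$ at such a time, then $\ell_j\ge0$ on $[\tau,\tau+\eta\tau/2]$. On that interval $d\ell_{3-j}/d\tau\ge M/10$. So $\ell_{3-j}$ gains at least $M\eta\tau/20\ge\varepsilon\tau$ and reaches zero, which we have excluded. Therefore

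$$\int\Gamma_j\,d\tau\le\eta\varepsilon\tau/4+O(1),\qquad j=1,2.\tag{21}$$

By (6) and (8),

$$EW\ge EV-\bar V(x_2+\eta)\ge\tfrac34\varepsilon-\Gamma_1/\eta.$$

Together with (21), this gives $\int EW\,d\tau\ge\varepsilon\tau/2-O(1)$. By Lemma 2, $\bar u\to0$.

Hoeffding (1956, Theorem 5) proved the following. If the number of successes in $K$ independent trials has integer mean $k$, then the probability of exactly $k$ successes is smallest when all success probabilities are equal. Thus $P\ge p$ whenever $\bar u=0$, and by compactness $\liminf P\ge p$. Then $\liminf\Gamma_2\ge\eta\varepsilon$, which contradicts (21). The claim follows.

Once both $\ell_j$ are nonnegative, $\Gamma_j\ge(M-\varepsilon)/4$ from then on. Hence $1-x_1x_2=O(e^{-ct})$. The advantage of $+1$ to each regulator and each hand then tends to $1$, so these players converge exponentially.

The advantage of $s_i^*$ to member $i$ is

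$$\Pr[s_l=s_l^*\text{ for all }l\ne i]+O(e^{-ct}).$$

The error is integrable, so every member's log-odds in favour of $s_i^*$ are bounded below. The displayed probability is therefore bounded away from zero, and these log-odds grow linearly. This proves (i).

*Parts (ii) and (iii).* Condition on the preparatory history and work on the event of Lemma 3. By Lemma 3(b), (8), (10) and Lemma 6(c), the inspectors' log-odds in round $\lfloor e^t\rfloor$ satisfy, for $t<t^*$,

$$\ell_j\le-\frac{t_0}2+\eta\big(2\varepsilon t-J_j(t)\big)+O(1)\le-2\eta\varepsilon t.$$

Along $\tilde X$ we therefore have $x_1+x_2\le\frac12e^{-\eta\varepsilon t}$. By Lemma 7 and continuity, neither inequality in (10) can fail at a finite time. Hence $t^*=\infty$.

Each inspector thus plays her equilibrium action with probability tending to zero. By Lemma 4 there are infinitely many phases, so $q$ has no limit, and neither does $x(n)$.

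This event has conditional probability $1-o(1)$. The preparatory history has positive probability, which proves (ii). The propensities form a time-homogeneous Markov chain, so taking those of round $n_0$ as initial propensities proves (iii). ∎

### Proof of Remarks 1 and 2

Suppose that a solution of the mean dynamics is asymptotic to $x(n)$, and hence to the mixed profile along $\tilde X$. By (3), the difference between the two values of $\mu$ also tends to zero. Along the solution, therefore, $\int EW/\mu=J_1(t)+o(t)$ as $t\to\infty$. This tends to infinity by Lemma 6(c).

Lemma 2 then gives $\bar u\to0$ along the solution, and hence along $\tilde X$. By (14), $J_2(t)/t\to0$, which contradicts Lemma 6(c). This proves Remark 1.

Remark 2 follows from the definition of the game and the bound $\mu\le4.1$ along $\tilde X$. ∎
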